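# Scoring Cause and Effect in the Limit of Small Heteroscedastic Noise: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Xu, Mian, Marx and Vreeken (2022) on linear causal models with heteroscedastic noise. It states that, as the noise vanishes, the expected log conditional variance is at least as large in the anti-causal direction as in the causal one, with equality exactly when different noise amplitudes do not overlap. We give a short proof from one observation: in the limit, conditioning on the effect is the same as conditioning on the cause. This yields both the inequality and the equality condition, and shows that equality always holds in the limit. The proof needs no smoothness and no lower bound on the noise scale. It does need cause and noise to have finite differential entropy. The original statement omits this condition, and we show that it is false if the condition is dropped for either variable.

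## 1. Introduction

A joint distribution alone does not reveal which of two variables causes the other. A common remedy is to restrict the generating mechanism, regress in both directions, and prefer the direction with the better fit. Xu et al. (2022) follow this route for noise whose variance depends on the cause. Their method HECI scores a direction by its expected log conditional variance. Their Theorem 1 states that, for linear mechanisms and vanishing noise, the causal score is no larger than the anti-causal one.

The only earlier proof that we know of is the original one. It computes the limits of both regression functions, writes the anti-causal variance as a mixture of noise variances, applies Jensen's inequality to the resulting double integral, and then analyzes the case of equality. The mixture formula is only an approximation, however, and the proof does not control its error.

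In this work, we replace these steps with one lemma, which says that conditional expectations given the effect converge to those given the cause. Applied to the noise, it shows that the two conditional variances agree in the limit. Applied to the noise scale, it shows that the overlap disappears. The Gaussian maximum entropy bound then lets us integrate the logarithm.

As an example, take a uniform cause and let the noise amplitude jump from $\alpha$ to $2\alpha$ at $x=1/2$. The two amplitudes overlap only for effects within $O(\alpha)$ of the jump. Away from the jump and the two endpoints, the horizontal and vertical spreads of the data agree. The overlap and the score difference therefore vanish together.

Our statement differs from the printed one in two ways. First, both scores diverge as $\alpha\to0$, so we say explicitly in which sense they are compared. Second, we assume that the cause and the noise have densities of finite entropy. The original proof already uses densities, but the entropy condition is an addition. Without it the printed theorem is false, and we prove the part that remains true.

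Sec. 2 states the results, Sec. 3 discusses related work, and Sec. 4 concludes. The complete proof is in Supplementary Material A.1–A.3. The counterexamples, which the proof does not use, are in Supplementary Material B.

## 2. Theory

Throughout, logarithms are natural and all limits are taken as $\alpha\downarrow0$.

### 2.1. Model and Scores

The model of Xu et al. (2022) is

$$X:=N_X,\qquad Y:=f(X)+s_\alpha(X)\,N_Y,\qquad N_X\perp\!\!\!\perp N_Y. \tag{1}$$

Its assumptions are the following.

1. $N_X$ and $N_Y$ are bounded, and $X$ and $Y$ are affinely normalized so that the smallest closed interval containing each is $[0,1]$.
2. $f(x)=\beta_0+\beta_1x$ is invertible.
3. $N_Y$ has mean zero and variance one, and $s_\alpha=\alpha s$ for a measurable function $s>0$.

We add a regularity condition.

4. $N_X$ and $N_Y$ have densities with finite differential entropy.

Every bounded density on a bounded interval has finite entropy. The two sides of the inequality of Xu et al. are the scores of the normalized variables,

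$$Score_{X\to Y}=\mathrm E\log\mathrm{Var}(Y\mid X),\qquad Score_{Y\to X}=\mathrm E\log\mathrm{Var}(X\mid Y).$$

Both contain the divergent term $\log\alpha^2$. We compare them *in the limit* by subtracting this common term and letting $\alpha\to0$.

We may take $X$ to be normalized already. Dividing $s$ by the constant $|\beta_1|$ and changing the sign of $N_Y$ if needed, we see that $Y$ is an affine function of

$$Z=X+\alpha U,\qquad U=s(X)N_Y .$$

We use this rescaled $s$ from now on. Since $X$ and $Y$ are bounded, $|U|\le M$ for some constant $M$, and so $s(X)^2=\mathrm E[U^2\mid X]\le M^2$. Normalization divides $Z$ by the length $r_\alpha$ of its range, where $|r_\alpha-1|\le2\alpha M$. Since $X=Z-\alpha U$, we have the exact identities

$$\mathrm{Var}(Y\mid X)=\frac{\alpha^2s(X)^2}{r_\alpha^2},\qquad \mathrm{Var}(X\mid Y)=\alpha^2\,\mathrm{Var}(U\mid Z). \tag{2}$$

### 2.2. Linear Functions

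As $s(X)^2=\mathrm{Var}(U\mid X)$, Eq. (2) shows that both directions measure the variance of the same variable $U$. They differ only in whether we condition on $X$ or on $Z$, and in the limit this makes no difference.

**Lemma 1** *Let $(X,U)$ have a joint density $p$ and let $Z=X+\alpha U$. For every integrable $W=w(X,U)$,*

$$\mathrm E[W\mid Z]\to\mathrm E[W\mid X]\quad\text{in }L^1 .$$

To pass from variances to scores, we must rule out that rare, very small variances dominate the expected logarithm. This is the only role of entropy.

**Lemma 2** *If in addition $X\in[0,1]$, $|U|\le M$ and $\log p(X,U)$ is integrable, then the variables $\log\mathrm{Var}(U\mid Z)$, $0<\alpha\le1$, are uniformly integrable.*

The lemmas are proved in Supplementary Material A.1 and A.2. Together they give the theorem.

**Theorem 1** *For the model in Eq. (1) under Assumptions 1–4,*

$$Score_{Y\to X}\ \ge\ Score_{X\to Y}-o(1),$$

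*with equality in the limit if and only if $\mathrm{Var}(s(X)\mid Y)\to0$. In fact, both sides of this equivalence always hold:*

*(a) $Score_{Y\to X}-\log\alpha^2$ and $Score_{X\to Y}-\log\alpha^2$ both converge to $\mathrm E\log s(X)^2\in[-\infty,\infty)$.*

*(b) $\mathrm{Var}(s(X)\mid Y)\to0$ in $L^1$, and $\mathrm{Var}(X\mid Y)/\mathrm{Var}(Y\mid X)\to1$ in probability.*

*Part (b) requires the densities in Assumption 4, but not their finite entropy.*

The proof, in Supplementary Material A.3, applies Lemma 1 to the first two moments of $U$ and of $s(X)$, which gives (b). Lemma 2 then allows us to take expectations of the logarithm, which gives (a).

### 2.3. Overlapping Noise

Xu et al. derive their equality condition from the Jensen gap

$$J_\alpha=\mathrm E\log\mathrm E[s(X)^2\mid Y]-\mathrm E\log s(X)^2$$

at a fixed noise level. Our proof does not need this quantity, but it also gives the result in that form (Supplementary Material A.4).

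**Corollary 1** *Under Assumptions 1–4, suppose that $Score_{X\to Y}$ is finite. Then*

$$Score_{Y\to X}-Score_{X\to Y}=J_\alpha+o(1).$$

*For each $\alpha>0$ we have $J_\alpha\ge0$, with equality if and only if $\mathrm{Var}(s(X)\mid Y)=0$ almost surely. Moreover, $J_\alpha\to0$.*

Overlap at every positive noise level therefore does not imply a strict inequality in the limit. The step function from the introduction, with uniform noise, is such a case.

### 2.4. Role of the Assumptions

The original proof uses the formula $\mathrm{Var}(X\mid Y)=\mathrm E[s_\alpha(X)^2\mid Y]$ for small $\alpha$. By Eq. (2), the exact value is

$$\mathrm E[s_\alpha(X)^2N_Y^2\mid Y]-\mathrm E[s_\alpha(X)N_Y\mid Y]^2 .$$

The difference can be of order $\alpha^2$, which is the order of the variance itself. Under Assumptions 1–3 alone, this gap cannot be closed.

**Proposition 1** *Each of the following occurs in a model that satisfies Assumptions 1–3.*

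*(i) $N_Y$ is uniform, $X$ has a density, and $Score_{Y\to X}-Score_{X\to Y}\to-\infty$.*

*(ii) $X$ is uniform, $N_Y$ has a density, and $Score_{Y\to X}=-\infty<Score_{X\to Y}$ for all small $\alpha$.*

*(iii) Both densities are bounded, and $Score_{Y\to X}<Score_{X\to Y}$ for all small $\alpha$.*

The constructions are in Supplementary Material B. By (i) and (ii), neither entropy condition can be deleted from Theorem 1. By (iii), the $o(1)$ term cannot be deleted either.

## 3. Related Work

The model, the score and the Jensen argument in Corollary 1 are due to Xu et al. (2022). Closest to our conclusion is Lemma 1 of Blöbaum et al. (2019). They compute the small-noise limit of $\mathrm E\,\mathrm{Var}(X\mid Y)/\mathrm E\,\mathrm{Var}(Y\mid X)$ for a bounded joint density of cause and noise, and for linear functions it equals one. They too rewrite the anti-causal variance as a conditional variance of the noise. Theorem 1 is a logarithmic counterpart, for which small variances need separate control.

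In estimation theory, Wu & Verdú (2011) determine the limit of the rescaled mean squared error under independent additive noise, and Barletta et al. (2025) give almost sure limits of the rescaled error. The idea that an absolutely continuous signal hides a small noise comes from this line of work. Convergence of conditional expectations under a change of the underlying law is classical (Landers & Rogge, 1972; Goggin, 1994; Crimaldi & Pratelli, 2005). Lemma 1 is an elementary result of that kind, and we claim no novelty for it in isolation. The conditional maximum entropy bound in Lemma 2 is also standard. Atalik et al. (2021) use it to bound $\mathrm E\log\mathrm{Var}(X\mid Y)$ under Gaussian noise.

Immer et al. (2023) study identifiability of location-scale models through the existence of a backward model, which is a different question from comparing scores. Schultheiss & Bühlmann (2023) and Sun & Schulte (2023) show that Gaussian likelihood scores can prefer the wrong direction when the noise is not Gaussian. Proposition 1(iii) is an example in the same spirit for normalization to $[0,1]$.

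## 4. Conclusion

We derived the inequality of Xu et al. (2022) and its equality condition from the convergence of conditional expectations, under a finite entropy assumption that cannot simply be omitted. The proof also identifies the limit, which is the same in both directions. For linear mechanisms, any advantage of the causal score is thus an effect of positive noise levels. This does not conflict with the experiments reported for HECI, which use such noise levels. Characterizing when that advantage occurs is a natural next step.

## References

Atalik, A., Köse, A., and Gastpar, M. Differential entropy of the conditional expectation under additive Gaussian noise. arXiv:2106.04677, 2021.

Barletta, L., Dytso, A., and Shamai, S. Estimation error: Distribution and pointwise limits. arXiv:2501.11109, 2025.

Blöbaum, P., Janzing, D., Washio, T., Shimizu, S., and Schölkopf, B. Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science*, 2019. arXiv:1802.06698.

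Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Crimaldi, I. and Pratelli, L. Convergence results for conditional expectations. *Bernoulli*, 11(4):737–745, 2005.

Goggin, E. M. Convergence in distribution of conditional expectations. *The Annals of Probability*, 22(2):1097–1114, 1994.

Immer, A., Schultheiss, C., Vogt, J. E., Schölkopf, B., Bühlmann, P., and Marx, A. On the identifiability and estimation of causal location-scale noise models. In *International Conference on Machine Learning*, 2023.

Landers, D. and Rogge, L. Short proofs of two convergence theorems for conditional expectations. *The Annals of Mathematical Statistics*, 43(4):1372–1373, 1972.

Schultheiss, C. and Bühlmann, P. On the pitfalls of Gaussian likelihood scoring for causal discovery. arXiv:2210.11104, 2023.

Sun, X. and Schulte, O. Cause-effect inference in location-scale noise models: Maximum likelihood vs. independence testing. arXiv:2301.12930, 2023.

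Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Wu, Y. and Verdú, S. MMSE dimension. *IEEE Transactions on Information Theory*, 57(8):4857–4879, 2011.

Xu, S., Mian, O., Marx, A., and Vreeken, J. Inferring cause and effect in the presence of heteroscedastic noise. In *International Conference on Machine Learning*, pp. 24615–24630. PMLR, 2022.

## A. Small-Noise Limit

Besides basic integration theory, we use the following textbook facts.

- A density with variance $v$ has entropy at most $\frac12\log(2\pi ev)$ (Cover & Thomas, 2006, Ch. 8).
- The conditional expectations of a fixed integrable variable form a uniformly integrable family. A uniformly integrable family that converges in probability converges in $L^1$ (Williams, 1991, Ch. 13).

### A.1. Conditional Expectations

**Lemma 1** *Let $(X,U)$ have a joint density $p$ and let $Z=X+\alpha U$. For every integrable $W=w(X,U)$, $\mathrm E[W\mid Z]\to\mathrm E[W\mid X]$ in $L^1$.*

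**Proof:** Writing $W=\mathrm E[W\mid X]+(W-\mathrm E[W\mid X])$, it suffices to treat two cases.

If $W$ is a function of $X$, then for every bounded continuous function $c$,

$$\big\|\mathrm E[W\mid Z]-W\big\|_1\le2\,\|W-c(Z)\|_1\ \to\ 2\,\|W-c(X)\|_1 .$$

The right side can be made arbitrarily small, since such functions are dense in $L^1(P_X)$.

If $\mathrm E[W\mid X]=0$, then $F=wp\in L^1(\mathbb R^2)$ satisfies $\int F(z,u)\,du=0$ for almost all $z$. The pair $(Z,U)$ has density $p(z-\alpha u,u)$, so

$$\big\|\mathrm E[W\mid Z]\big\|_1=\int\Big|\int F(z-\alpha u,u)\,du\Big|\,dz\le\iint\big|F(z-\alpha u,u)-F(z,u)\big|\,dz\,du .$$

For almost every $u$, the inner integral tends to zero by continuity of translation in $L^1(\mathbb R)$. It is at most $2\|F(\cdot,u)\|_1$, so dominated convergence applies. □

### A.2. Logarithmic Variance

**Lemma 2** *If in addition $X\in[0,1]$, $|U|\le M$ and $\log p(X,U)$ is integrable, then the variables $\log\mathrm{Var}(U\mid Z)$, $0<\alpha\le1$, are uniformly integrable.*

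**Proof:** Given $Z=z$, the variable $U$ has density $p(z-\alpha u,u)/p_Z(z)$. The bound on $U$ and the maximum entropy bound give

$$\log M^2\ \ge\ \log\mathrm{Var}(U\mid Z)\ \ge\ 2\log p_Z(Z)-2\,\mathrm E[\log p(X,U)\mid Z]-\log(2\pi e).$$

The middle term on the right is a conditional expectation of a fixed integrable variable, and hence uniformly integrable. So is the negative part of $\log p_Z(Z)$, because $Z\in[-M,1+M]$ implies $P(\log p_Z(Z)<-t)\le(1+2M)e^{-t}$. □

### A.3. Linear Functions

**Proof of Theorem 1:** The pair $(X,U)$ has density $p(x,u)=p_X(x)\,p_{N_Y}(u/s(x))/s(x)$. Applying Lemma 1 to $U$, $U^2$, $s(X)$ and $s(X)^2$ gives, in probability,

$$V_\alpha:=\mathrm{Var}(U\mid Z)\to\mathrm{Var}(U\mid X)=s(X)^2,\qquad \mathrm{Var}(s(X)\mid Z)\to\mathrm{Var}(s(X)\mid X)=0 .$$

Since $0<s(X)\le M$ and $r_\alpha\to1$, part (b) follows from Eq. (2).

For (a), Eq. (2) leaves us to show that $\mathrm E\log V_\alpha\to\mathrm E\log s(X)^2$. If $\log s(X)$ is integrable, then by Assumption 4 so is

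$$\log p(X,U)=\log p_X(X)+\log p_{N_Y}(N_Y)-\log s(X),$$

and Lemma 2 gives $\log V_\alpha\to\log s(X)^2$ in $L^1$. Otherwise $\mathrm E\log s(X)^2=-\infty$, and Fatou's lemma applied to $\log(M^2/V_\alpha)\ge0$ gives $\mathrm E\log V_\alpha\to-\infty$.

In the first case the score difference tends to zero, and in the second $Score_{X\to Y}=-\infty$ for all $\alpha$. The stated inequality holds in both. □

### A.4. Overlapping Noise

**Proof of Corollary 1:** By Jensen's inequality and strict concavity of the logarithm, $J_\alpha\ge0$, with equality exactly when $s(X)$ is almost surely constant given $Y$. By Lemma 1, $\mathrm E[s(X)^2\mid Y]\to s(X)^2$ in probability. Fatou's lemma applied to $\log(M^2/\mathrm E[s(X)^2\mid Y])\ge0$ then gives $\limsup J_\alpha\le0$. Hence $J_\alpha\to0$, and the score difference tends to zero by Theorem 1. □

## B. Counterexamples

**Proof of Proposition 1:** Take $f(x)=x$ and $s=1$. Then $Score_{X\to Y}$ is finite, $V_\alpha=\mathrm{Var}(N_Y\mid Z)$, and Eq. (2) gives

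$$Score_{Y\to X}-Score_{X\to Y}=\mathrm E\log V_\alpha+2\log r_\alpha .$$

For (i) and (ii) we use a variable that is concentrated on very short intervals. Define

$$w_1=1,\qquad \ell_k=\exp(-4^k/w_k),\qquad w_{k+1}=\ell_kw_k,\qquad I_k=[2^{1-k}-\ell_k,\ 2^{1-k}].$$

Let $T$ be uniform on $I_k$ with probability proportional to $w_k$, so that $T$ has a density on $[0,1]$. From $\ell_k\le e^{-4^k}\le2^{-k-1}$ we get $\sum_{j>k}w_j\le2\ell_kw_k$ and $P(T\in I_k)\ge w_k/2$. The gap between $I_{k+1}$ and $I_k$ has length at least $2^{-k-1}$.

(i) Let $X=T$ and let $N_Y$ be uniform on $[-\sqrt3,\sqrt3]$. For small $\alpha$, choose $k\ge2$ with $2^{-k-4}<\alpha\le2^{-k-3}$. Since $2\sqrt3\,\alpha<2^{-k-1}$, the value of $Z$ determines whether $X\in I_k$. On that event, $V_\alpha=\mathrm{Var}(X\mid Z)/\alpha^2\le\ell_k^2/\alpha^2\le\ell_k$. As $V_\alpha\le3$ everywhere,

$$\mathrm E\log V_\alpha\le\log3+\tfrac12w_k\log\ell_k=\log3-\tfrac12\,4^k\ \to\ -\infty .$$

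(ii) Let $X$ be uniform on $[0,1]$ and let $N_Y=(T-\mathrm ET)/\sigma$, where $\sigma^2=\mathrm{Var}(T)$. Suppose that $\varepsilon=\alpha/\sigma\le1$. Observing $Z$ is equivalent to observing $T'=T+X/\varepsilon$. At $t\in(0,1)$, the density of $T'$ is $\varepsilon P(T\le t)$, and the law of $T$ given $T'=t$ is its law given $T\le t$.

For $k\ge2$ and $t$ in the gap just above $I_k$, it follows that

$$\mathrm{Var}(T\mid T'=t)\le\mathrm E[(T-2^{1-k})^2\mid T\le t]\le\ell_k^2+2\ell_k\le3\ell_k<1 .$$

The variable $T'$ falls in this gap with probability at least $\varepsilon2^{-k-1}w_k$. Since $\sigma^2V_\alpha=\mathrm{Var}(T\mid T')\le1$ everywhere,

$$\mathrm E\log(\sigma^2V_\alpha)\le\varepsilon2^{-k-1}w_k\log(3\ell_k)\le\varepsilon2^{-k-1}(\log3-4^k).$$

This holds for every $k\ge2$, so $\mathrm E\log V_\alpha=-\infty$.

(iii) Let $X$ be uniform on $[0,1]$. Let $N_Y$ be symmetric with $|N_Y|$ uniform on $[a,3a/2]$, where $a^2=12/19$. Then $\mathrm{Var}(N_Y)=1$, $\mathrm{Var}(|N_Y|)=1/76$ and $r_\alpha=1+3a\alpha$.

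For $\alpha\le1/2$, let $A$ be the event that $Z$ is within $a\alpha$ of $0$ or $1$. Such a value of $Z$ excludes one sign of $N_Y$ and is compatible with every value of the other sign. Thus $p_Z(Z)=1/2$ and $V_\alpha=1/76$ on $A$, and $P(A)=2a\alpha$. Since $\log v\le v-1$ and $\mathrm EV_\alpha\le1$, the complement of $A$ contributes at most $1-P(A^c)=2a\alpha$ to $\mathrm E\log V_\alpha$. Together with $2\log r_\alpha\le6a\alpha$, this gives

$$Score_{Y\to X}-Score_{X\to Y}\le2a\alpha\,(4-\log76)<0 .\qquad\square$$
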